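# Linear Convergence of the Density-Matrix Renormalization Group via the Polyak-Łojasiewicz Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 1992, White introduced the density-matrix renormalization group (DMRG), now the standard method for computing ground states of one-dimensional quantum systems. Other algorithms have since been proved to do this in polynomial time for gapped chains, but DMRG itself has remained a heuristic. In this work, we analyze it as coordinate descent under the Polyak-Łojasiewicz (PL) inequality. We show that the usual two-site algorithm, including its sweep order and its singular-value truncation, converges linearly from every state whose energy is below the first excited level, once the bond dimension exceeds an explicit bound. This energy threshold cannot be raised. For a nearest-neighbour chain of $n$ sites with a constant gap, started a constant below the threshold, $O(n^2\log(1/\epsilon))$ sweeps at a bond dimension polynomial in $n$ and $1/\epsilon$ give energy error $\epsilon$. It follows that DMRG tracks the ground state along any gapped path of polynomial length in polynomial time, starting from a product state. We also prove a proximal-PL inequality for matrix product states, which gives a variant of DMRG whose cost is polynomial in the inverse gap and in the bond dimension of the ground state.

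## 1 Introduction

Finding the ground state of a chain of $n$ quantum spins means minimizing a Rayleigh quotient in a space of dimension exponential in $n$. The method of choice is the DMRG algorithm of White (1992, 1993). It stores its iterate as a matrix product state (MPS), also called a tensor train. It moves back and forth along the chain, minimizes the energy over two adjacent sites at a time, and truncates the result with a singular value decomposition (Schollwöck, 2011). Numerical analysts know it as the modified alternating linear scheme (Holtz et al., 2012). The method works very well on chains with a spectral gap, and proving a polynomial-time guarantee for it is a long-standing problem.

There have been two lines of attack. The first changes the algorithm. Hastings (2007) proved that gapped ground states are well approximated by MPS, and Hastings (2009) showed how to follow them along a gapped path. Landau et al. (2015) and Arad et al. (2017) gave polynomial-time algorithms that need no path. None of these algorithms is DMRG. Dolgov and Savostyanov (2014) and Kressner et al. (2014) analyze alternating methods that add residual directions to the search spaces. The second line keeps the alternating scheme and studies it locally. The closest result to ours is that of Rohwedder and Uschmajew (2013), who prove local linear convergence of the *one-site* scheme, which has no truncation step. They assume a non-degenerate Hessian, a condition tied to choosing the ranks correctly, and they do not bound the rate or the neighbourhood in terms of $n$. We are not aware of an earlier polynomial bound for DMRG on general gapped chains from any explicit set of starting points.

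In this work, we follow Karimi et al. (2016), who showed that linear convergence of coordinate descent needs only the PL inequality, and neither convexity nor isolated minimizers. This suits DMRG, whose parameterization is non-convex, redundant, and singular wherever a singular value vanishes. Section 2 recalls a PL inequality for the energy and shows that the local problems of one sweep control the whole gradient. Section 3 proves that truncation undoes only a small fraction of the progress. This gives our main result, Theorem 2, on the unmodified algorithm. It requires a start below the first excited level, and we show that the statement is false without this. Section 4 extends the proximal-PL inequality of Karimi et al. to the rank constraints of an MPS, in order to treat small gaps. None of our bounds involves the smallest singular value of an iterate or of the solution.

## 2 Polyak-Łojasiewicz Inequality for Spin Chains

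We work in $(\mathbb C^d)^{\otimes n}$ with $d\ge2$ and $n\ge3$. The chain has $m=n-1$ bonds, and the Hamiltonian is
$$
H=\sum_{j=1}^{m}h_j,\qquad 0\preceq h_j\preceq I,
$$
where $h_j$ acts on sites $j$ and $j+1$. Any finite-range Hamiltonian with bounded terms takes this form after grouping sites, shifting and rescaling. We assume that the lowest eigenvalue $E^*$ is simple, with unit eigenvector $\psi^*$, and that all other eigenvalues are at least $E^*+\gamma$ for some $\gamma>0$.

Put $A=H-E^*I$, so that $0\preceq A\preceq nI$ and $\gamma\le n$. The problem is to minimize the energy error
$$
f(\psi)=\frac{\langle\psi,A\psi\rangle}{\|\psi\|^2}. \tag{1}
$$
The algorithms use only $H$, since the shift does not affect them. At a unit vector, half the gradient of $f$ is the residual
$$
r(\psi)=A\psi-f(\psi)\psi .
$$
It is orthogonal to $\psi$, and $\|r(\psi)\|^2=\|A\psi\|^2-f(\psi)^2\le nf(\psi)$.

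Since $A^2\succeq\gamma A$, we have $\|r\|^2\ge f(\gamma-f)$, which is the inequality of Temple (1928). For $\alpha\in(0,1)$ it gives the PL inequality
$$
\|r(\psi)\|^2\ge\alpha\gamma f(\psi)\qquad\text{whenever } f(\psi)\le(1-\alpha)\gamma. \tag{2}
$$
Zhang et al. (2016) use a similar property of Rayleigh quotients in optimization. We also have the quadratic growth bound
$$
1-|\langle\psi^*,\psi\rangle|^2\le f(\psi)/\gamma\qquad\text{for unit }\psi. \tag{3}
$$

### 2.1 The DMRG Iteration

At bond $j$, we view a vector as a matrix whose rows are indexed by sites $1,\dots,j$ and whose columns are indexed by the other sites. Its *rank* and *singular values* at bond $j$ are those of this matrix. An MPS of bond dimension $D$ is a vector of rank at most $D$ at every bond.

We describe DMRG through its block spaces. A left-to-right sweep starts with subspaces $V_3,\dots,V_n$ of dimension at most $D$, where $V_j$ lives on sites $j,\dots,n$ and
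$$
V_j\subseteq\mathbb C^d\otimes V_{j+1},\qquad V_{n+1}=\mathbb C .
$$
It also starts with a unit vector $\psi_0\in\mathbb C^d\otimes\mathbb C^d\otimes V_3$. Every MPS of bond dimension $D$ supplies such data. Set $U_0=\mathbb C$, and do the following for $j=1,\dots,m$.

1. **Minimize.** Let $\theta_j$ be a unit minimizer of $f$ over
$$
W_j=U_{j-1}\otimes\mathbb C^d\otimes\mathbb C^d\otimes V_{j+2}.
$$
2. **Truncate.** Let $U_j\subseteq U_{j-1}\otimes\mathbb C^d$ be spanned by $D$ leading left singular vectors of $\theta_j$ at bond $j$. If the rank is below $D$, any subspace of $U_{j-1}\otimes\mathbb C^d$ of dimension at most $D$ that contains the column space is allowed. With $P_j$ the orthogonal projection onto $U_j$, acting on sites $1,\dots,j$, set
$$
\psi_j=\frac{P_j\theta_j}{\|P_j\theta_j\|},\qquad w_j=1-\|P_j\theta_j\|^2 .
$$

The number $w_j$ is the *discarded weight*. By the Eckart–Young theorem, it is the squared distance from $\theta_j$ to the vectors of rank at most $D$ at bond $j$. Both $\psi_{j-1}$ and $\psi_j$ lie in $W_j$. Step 1 therefore cannot raise the energy, although step 2 can.

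The next sweep is the mirror image of this one, and starts from $\psi_m$ and the spaces $U_j$. By symmetry, we only need to analyze left-to-right sweeps. A sweep consists of $m$ eigenvalue problems of size at most $d^2D^2$, together with $m$ singular value decompositions and contractions of polynomial size. We assume throughout that these are done exactly.

### 2.2 Relationship Between Local and Global Gradients

The usual analysis of cyclic coordinate descent relies on the coordinate subspaces being fixed. Here an arbitrarily small change of the iterate can rotate the spaces $W_j$ by a large angle. We get around this with an exact identity.

Let $Q_j$ be the orthogonal projection onto $V_j$, acting on sites $j,\dots,n$, and let $P_0=Q_{n+1}=I$. The projection onto $W_j$ is $\Pi_j=P_{j-1}Q_{j+2}$. Define
$$
R_j=P_{j-1}-P_j\quad(j<m),\qquad R_m=P_{m-1}.
$$
The ranges of the $P_j$ decrease, so the $R_j$ are mutually orthogonal projections that sum to $I$. Also, $R_j\Pi_j=\Pi_jR_j=R_jQ_{j+2}$.

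**Lemma 1.** *For any unit vectors $\psi_j\in U_j\otimes\mathbb C^d\otimes V_{j+2}$, $1\le j\le m$, we have*
$$
r(\psi_m)=\sum_{j=1}^mR_j\Pi_j\,r(\psi_j)+\sum_{j=2}^m(I-P_{j-1})A(\psi_j-\psi_{j-1}).
$$

*Proof.* Fix $j<m$. The operator $R_j$ acts on sites $1,\dots,j$, and $R_j\psi_i=0$ for all $i\ge j$.

If $i>j$, then $h_i$ commutes with $R_j$, so $R_jh_i\psi_j=0$. If $i\le j$, then $h_i$ and $R_j$ both commute with $Q_{j+2}$, so $Q_{j+2}$ fixes $R_jh_i\psi_j$. Hence
$$
R_jA\psi_j=Q_{j+2}R_jA\psi_j=R_j\Pi_j\,r(\psi_j).
$$
Telescoping gives
$$
R_j\,r(\psi_m)=R_jA\psi_m=R_j\Pi_j\,r(\psi_j)+\sum_{i>j}R_jA(\psi_i-\psi_{i-1}).
$$
For $j=m$ we have $R_m\,r(\psi_m)=R_m\Pi_m\,r(\psi_m)$, because $R_m=\Pi_m$. Now sum over $j$ and use $\sum_{j<i}R_j=I-P_{i-1}$. ∎

When all the $\psi_j$ are equal, the lemma says that the residual of a nearest-neighbour Hamiltonian lies in the span of the two-site spaces. That case is known (Haegeman et al., 2016; Hubig et al., 2018). Kieri et al. (2016) use nested block spaces to obtain time-integration bounds that are insensitive to small singular values.

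We also need to know that each local problem inherits the gap.

**Lemma 2.** *Let $W$ be a subspace with orthogonal projection $\Pi$, and let $\theta$ be a unit minimizer of $f$ on $W$ with $f(\theta)\le(1-\alpha)\gamma$. Let $B$ be the restriction of $\Pi(A-f(\theta)I)$ to $W$. Then $0\preceq B\preceq nI$, $B\theta=0$, and*
$$
\langle z,Bz\rangle\ge\alpha\langle z,Az\rangle\ge\alpha\gamma\|z\|^2\qquad\text{for } z\in W,\ z\perp\theta. \tag{4}
$$
*If $x\in W$ is a unit vector with $\langle\theta,x\rangle\ge0$, then $\Delta=f(x)-f(\theta)$ satisfies*
$$
\Delta\le n\big(1-\langle\theta,x\rangle^2\big),\qquad
\|\Pi r(x)\|^2\le n\Delta,\qquad
\|A(x-\theta)\|^2\le\frac{2n}{\alpha}\Delta. \tag{5}
$$

*Proof.* The vector $\theta$ is a lowest eigenvector of the compression of $A$ to $W$, which gives the first two claims. By the Courant–Fischer theorem, all other eigenvalues of this compression are at least $\gamma$. So for $z$ as in (4) we have $\langle z,Az\rangle\ge\gamma\|z\|^2$ and $f(\theta)\|z\|^2\le(1-\alpha)\langle z,Az\rangle$. This proves (4).

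Write $x=c\theta+z$ with $c\in[0,1]$ and $z\perp\theta$. Then $\Delta=\langle z,Bz\rangle\le n(1-c^2)$. The vector $\Pi r(x)$ is the part of $Bx$ orthogonal to $x$, and $\|Bx\|^2\le n\Delta$. Finally, $\langle z,A\theta\rangle=0$ and $(1-c)^2\le\|z\|^2$, so
$$
\langle x-\theta,A(x-\theta)\rangle=(1-c)^2f(\theta)+\langle z,Az\rangle\le2\langle z,Az\rangle\le\frac{2\Delta}{\alpha}.
$$
The last bound in (5) follows from $A^2\preceq nA$. ∎

## 3 Convergence of DMRG

In this section, we first bound the progress of a sweep in terms of the weight that it discards. We then bound the discarded weight in terms of the current error. Throughout, we write
$$
\rho=\frac{\alpha^2\gamma}{8n^2},
$$
and we note that $\rho\le\alpha/8$.

### 3.1 Progress in One Sweep

**Theorem 1.** *Consider a DMRG sweep for problem (1), with any bond dimension, in which $f(\psi_j)\le(1-\alpha)\gamma$ for $0\le j\le m$. Then*
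$$
(1+\rho)f(\psi_m)\le f(\psi_0)+2n\sum_{j=1}^mw_j .
$$

*Proof.* Choose the phases successively so that $\langle\theta_j,\psi_{j-1}\rangle\ge0$. By construction, $\langle\theta_j,\psi_j\rangle=\sqrt{1-w_j}$. Define the gain and the loss at bond $j$ by
$$
g_j=f(\psi_{j-1})-f(\theta_j)\ge0,\qquad \ell_j=f(\psi_j)-f(\theta_j)\ge0 .
$$
Applying (5) in $W_j$ to $x=\psi_{j-1}$ and $x=\psi_j$ gives
$$
\ell_j\le nw_j,\qquad
\|\Pi_jr(\psi_j)\|\le\sqrt{n\ell_j},\qquad
\|A(\psi_j-\psi_{j-1})\|\le\sqrt{2n/\alpha}\,\big(\sqrt{g_j}+\sqrt{\ell_j}\big).
$$
By Lemma 1, the Cauchy–Schwarz inequality, and $2+(1+\sqrt2)^2<8$,
$$
\|r(\psi_m)\|^2\le\frac n\alpha\Big(\sum_j\big[\sqrt2\sqrt{g_j}+(1+\sqrt2)\sqrt{\ell_j}\big]\Big)^2\le\frac{8n^2}{\alpha}\sum_j(g_j+\ell_j).
$$
The PL inequality (2) now gives
$$
\rho f(\psi_m)\le\sum_j(g_j+\ell_j)=f(\psi_0)-f(\psi_m)+2\sum_j\ell_j .
$$
Using $\ell_j\le nw_j$ completes the proof. ∎

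In particular, if such a sweep fails to lower the energy, then $f(\psi_m)\le(2n/\rho)\sum_jw_j$. It is an empirical rule that the error of a converged DMRG calculation is proportional to the discarded weight (Legeza and Fáth, 1996). Theorem 1 proves the upper bound in this rule for energies below the gap.

### 3.2 Fixed Bond Dimension

No method based on MPS can succeed unless the ground state is close to having low rank. We measure this with an integer $D_*\ge d$ and a number $\eta\ge0$ such that
$$
\text{for each bond } j \text{ there is a } \phi_j \text{ of rank at most } D_* \text{ at that bond with } \|\psi^*-\phi_j\|^2\le\eta. \tag{6}
$$

The direct consequence of (3) and (6) is $w_j\le2f(\theta_j)/\gamma+2\eta$. This is far too weak for Theorem 1, where the discarded weight must be a small fraction of the error. However, $\theta_j$ is itself the ground state of a gapped operator that couples the two sides of bond $j$ through the single term $h_j$. Its error is therefore compressible too. In Appendix A we use this to prove the following bound.

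**Lemma 3.** *Assume (6) with $\eta\le\alpha/4$. Let $\kappa\ge1$ and $D\ge n^2\kappa^{1+d^2/(\alpha\gamma)}D_*$. If $f(\theta_j)\le(1-\alpha)\gamma$, then*
$$
w_j\le\frac{32}{\alpha\gamma\kappa}\big(f(\theta_j)+\gamma\eta\big).
$$

We can now state the main result. We write $\psi^{(k)}$ for the state after $k$ sweeps.

**Theorem 2.** *Consider problem (1). Let $\alpha\in(0,\frac12]$, and assume (6) with $\eta\le\alpha/4$. Run two-site DMRG with any bond dimension*
$$
D\ge n^2\kappa^{1+d^2/(\alpha\gamma)}D_*,\qquad\text{where }\kappa=\frac{(8n)^4}{\alpha^3\gamma^2},
$$
*from any MPS of bond dimension $D$ with $f(\psi^{(0)})\le(1-2\alpha)\gamma$. Then for all $k$,*
$$
f(\psi^{(k)})\le\Big(1-\frac{\alpha^2\gamma}{16n^2}\Big)^kf(\psi^{(0)})+\frac{\gamma\eta}{2}.
$$

*Proof.* Consider a sweep that starts with $f(\psi_0)\le(1-\frac32\alpha)\gamma$, and put $F=f(\psi_0)+\gamma\eta\le\gamma$. We show by induction on $j$ that
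$$
nw_j\le\frac{\rho F}{8n},\qquad f(\psi_j)\le f(\psi_0)+\frac{j\rho F}{8n}. \tag{7}
$$
The second bound is trivial for $j=0$. If it holds for $j-1$, then
$$
f(\theta_j)\le f(\psi_{j-1})\le f(\psi_0)+\rho F/8 .
$$
Hence $f(\theta_j)\le(1-\alpha)\gamma$ and $f(\theta_j)+\gamma\eta\le2F$. Lemma 3 gives
$$
nw_j\le\frac{64nF}{\alpha\gamma\kappa}=\frac{\rho F}{8n}.
$$
By (5) we have $f(\psi_j)\le f(\theta_j)+nw_j$, and this completes the induction.

By (7), the whole sweep satisfies $f(\psi_j)\le(1-\alpha)\gamma$. Theorem 1 then gives
$$
(1+\rho)f(\psi_m)\le f(\psi_0)+\frac\rho4\big(f(\psi_0)+\gamma\eta\big).
$$
Since $\rho\le\frac12$, it follows that
$$
f(\psi_m)\le\Big(1-\frac\rho2\Big)f(\psi_0)+\frac{\rho\gamma\eta}{4}.
$$
Iterating this gives the stated bound. The iteration is valid because the stated bound never exceeds $(1-2\alpha)\gamma+\alpha\gamma/8$, so each new sweep again starts below $(1-\frac32\alpha)\gamma$. ∎

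### 3.3 Relevant Problems

**Exact MPS ground states.** If $\psi^*$ is an MPS of bond dimension $D_*$, then $\eta=0$. Theorem 2 gives linear convergence to the exact ground state at a fixed bond dimension. The ranks are overestimated here, so the solution is a singular point of the parameterization and a Hessian-based argument does not apply.

**Chains with a constant gap.** We use the area law in the following form (Hastings, 2007; see Arad et al., 2013, for a faster decay). There are constants $C,c>0$, depending only on $d$ and $\gamma$, such that (6) holds with $\eta=CD_*^{-c}$ for every $D_*$. Choosing $D_*$ so that $\eta\le\min\{\alpha/4,\epsilon/\gamma\}$ in Theorem 2 gives the following.

**Corollary 1.** *Fix $d$, $\gamma$ and $\alpha\in(0,\frac12]$, and let $\epsilon\in(0,\frac12)$. There is a bound $D_0$, polynomial in $n$ and $1/\epsilon$, such that DMRG with any bond dimension $D\ge D_0$ reaches energy error $\epsilon$ in $O(n^2\log(1/\epsilon))$ sweeps from every start with $f(\psi^{(0)})\le(1-2\alpha)\gamma$.*

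**Gapped paths.** A common way to initialize DMRG is to vary a coupling constant in small steps, and to start each calculation from the previous output. This supplies the starting points that we need.

**Corollary 2.** *Fix $d$ and $\gamma$, and let $\epsilon\in(0,\frac12)$. Let $H_0,\dots,H_M$ satisfy the assumptions of Section 2 with gap $\gamma$, and suppose that $\|H_i-H_{i-1}\|\le\gamma/8$. Assume that the ground state of $H_0$ is a known product state. Starting from it, perform $\lceil256n^2/\gamma\rceil$ sweeps for each of $H_1,\dots,H_M$, and then $O(n^2\log(1/\epsilon))$ more for $H_M$. With a bond dimension polynomial in $n$ and $1/\epsilon$, the result has energy error at most $\epsilon$ for $H_M$.*

*Proof.* Suppose that the error for $H_{i-1}$ is at most $\gamma/4$. Passing to $H_i$ changes the energy of the state by at most $\gamma/8$, and the same holds for the ground energy. So the new error is at most $\gamma/2$.

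Apply Theorem 2 with $\alpha=1/4$, using the area law to make $\eta\le1/16$. After the stated number of sweeps, the error is at most $\gamma/(2e)+\gamma/32<\gamma/4$. By induction this holds for $H_M$, and Corollary 1 gives the final accuracy. ∎

For a linear interpolation that stays gapped, we can take $M=\lceil8n/\gamma\rceil$. This covers, for example, every sufficiently weak nearest-neighbour perturbation of a sum of non-degenerate gapped single-site terms, since the gap of such a system is bounded below uniformly in $n$ (Yarotsky, 2004). Hastings (2009) showed that gapped paths can be followed in polynomial time. Corollary 2 shows that DMRG already does so.

### 3.4 Spurious Fixed Points

It is well known that DMRG can get stuck. Two simple examples show that our assumptions are needed. In both we take $d=2$, start from a product state with one-dimensional spaces $V_j$, and drop singular vectors whose singular value is zero.

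First, the energy threshold is exact. Let $0<\gamma<\frac12$, and let $H$ be the diagonal Hamiltonian that gives the configuration $s\in\{0,1\}^n$ the energy
$$
\gamma s_1+\tfrac12\,\#\{j:s_j\ne s_{j+1}\}.
$$
The ground state is $|0\cdots0\rangle$, the first excited state is $|1\cdots1\rangle$, and the gap is $\gamma$. Changing one or two adjacent sites of $|1\cdots1\rangle$ gives energy at least $\frac12$. So this state, which has $f=\gamma$, is a fixed point for every $D$. In contrast, Theorem 2 covers every start with $f<\gamma$, for a suitable $\alpha$ and $D$.

Second, longer-range terms must be removed by grouping sites. On three sites, take $H=N_1+N_2+N_3-\lambda X_1X_3$, where $N=|1\rangle\langle1|$ and $X$ flips a spin. At $|000\rangle$, the compression of $X_1X_3$ to either two-site space is zero. This state is therefore a fixed point, although its error $\sqrt{1+\lambda^2}-1$ is an arbitrarily small fraction of the gap as $\lambda\to0$.

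## 4 Proximal Generalization

The exponent of the bond dimension in Theorem 2 grows like $1/\gamma$. This is a problem near a critical point, where the gap is an inverse power of $n$. The exponent arises because truncation ignores the energy, and in this section we remove it by making the rank constraint part of the local problem.

Karimi et al. (2016) treat convex constraints by replacing the squared gradient in the PL inequality with the decrease of a quadratic model. We apply their definition to the non-convex rank constraint. Let $\psi$ be a unit MPS of bond dimension $D$. Let $U_j$ and $V_{j+1}$ be the smallest subspaces with $\psi\in U_j\otimes V_{j+1}$. These are nested as in Section 2.1, and we define $W_j$, $\Pi_j$ and $R_j$ from them as before. Let $\mathcal M_j$ be the set of vectors in $W_j$ of rank at most $D$ at bond $j$. Every such vector is again an MPS of bond dimension $D$. Define
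$$
\mathcal D_j(\psi)=-n\min_{v\in\mathcal M_j}\Big[2\operatorname{Re}\langle r(\psi),v-\psi\rangle+n\|v-\psi\|^2\Big]. \tag{8}
$$
Taking $v=\psi$ shows that $\mathcal D_j\ge0$. Without the rank constraint it would equal $\|\Pi_jr(\psi)\|^2$. Completing the square shows that a minimizer is the rank-$D$ truncation of $\psi-\Pi_jr(\psi)/n$. We call this minimizer $v_j$. It is non-zero, since $v=0$ gives the bracket the value $n$.

In Appendix B we prove the following proximal-PL inequality.

**Theorem 3.** *Assume (6), and let $D\ge250\,n^3D_*/(\alpha\gamma^2)$. Every unit MPS $\psi$ of bond dimension $D$ with $4n^2\eta/\alpha\le f(\psi)\le(1-\alpha)\gamma$ satisfies*
$$
\sum_{j=1}^m\mathcal D_j(\psi)\ge\frac{\alpha\gamma}{72}f(\psi).
$$

### 4.1 Proximal Coordinate Descent

Consider the method that picks a bond $j$ and replaces $\psi$ by any unit vector in $\mathcal M_j$ with energy at most that of $v_j$. For instance, we can compute both the usual DMRG update and $v_j/\|v_j\|$, and keep whichever has lower energy. The *random* rule picks $j$ uniformly, and the *greedy* rule maximizes $\mathcal D_j(\psi)$. Under either rule, an iteration has cost polynomial in $n$, $d$ and $D$. Here $\psi^{(k)}$ denotes the state after $k$ iterations.

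**Theorem 4.** *Assume (6), $D\ge250\,n^3D_*/(\alpha\gamma^2)$, and $f(\psi^{(0)})\le(1-\alpha)\gamma$. Under the random rule,*
$$
\mathbb E\,f(\psi^{(k)})\le\Big(1-\frac{\alpha\gamma}{144n^2}\Big)^kf(\psi^{(0)})+\frac{4n^2\eta}{\alpha}.
$$
*Under the greedy rule, the same bound holds without the expectation.*

*Proof.* Expanding around $\psi$ and using $A\preceq nI$ gives
$$
\langle v_j,(A-f(\psi)I)v_j\rangle\le2\operatorname{Re}\langle r(\psi),v_j-\psi\rangle+n\|v_j-\psi\|^2=-\frac{\mathcal D_j(\psi)}{n}.
$$
Since $\|v_j\|^2\le1+\|r(\psi)\|^2/n^2\le2$, we obtain
$$
f(v_j)\le f(\psi)-\frac{\mathcal D_j(\psi)}{2n}.
$$
In particular, the energy never increases.

Let $Z_k$ equal $f(\psi^{(k)})$ if this is at least $4n^2\eta/\alpha$, and zero otherwise. Averaging over the $m\le n$ bonds and using Theorem 3 gives
$$
\mathbb E\,[Z_{k+1}\mid\psi^{(k)}]\le\Big(1-\frac{\alpha\gamma}{144n^2}\Big)Z_k .
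$$
The result follows from $f(\psi^{(k)})\le Z_k+4n^2\eta/\alpha$. For the greedy rule, the largest $\mathcal D_j$ is at least the average. ∎

### 4.2 Paths with a Small Gap

The proof of Corollary 2 also applies to the greedy method. Suppose that (6) holds along the path with $\eta\le\gamma/(256n^2)$, and take $\alpha=\frac12$ and $D=\lceil500n^3D_*/\gamma^2\rceil$. Then $\lceil288n^2/\gamma\rceil$ iterations per Hamiltonian reduce the error from $\gamma/2$ to below $\gamma/4$. The total cost is polynomial in $n$, $d$, $M$, $D_*$ and $1/\gamma$.

Some extra input, such as a path or a warm start, is to be expected in this regime. Schuch et al. (2008) show that finding a unique MPS ground state is at least as hard as factoring when the gap is inverse polynomial.

## 5 Discussion

We have shown that two-site DMRG, with its usual sweeps and truncation, is a polynomial-time algorithm for gapped chains once its energy is a constant below the first excited level. We have also shown that it can reach this region by itself along a gapped path. The PL inequality makes this possible because it concerns only the energy and the residual, so the singular geometry of the MPS parameterization never enters.

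Several questions remain. Section 3.4 rules out a guarantee from arbitrary starting points, but we do not know what happens from a random start. We have assumed a unique ground state and exact local solves. Finally, our bounds are much larger than what is seen in practice, and it would be interesting to know whether the number of sweeps can be made independent of $n$.

## Appendix A: Truncation Lemma

Here we prove Lemma 3. Filtering a low-rank vector to bound the singular values of a gapped ground state is a known technique (Hastings, 2007; Kressner and Uschmajew, 2016), and Kim and Kuwahara (2025) control entanglement growth through the sum of the singular values. We apply these ideas to the *residual* of a low-rank vector in the local problem. This is what makes the bound proportional to the current error.

Write $\theta=\theta_j$ and $W_j=X\otimes Y$, where $X=U_{j-1}\otimes\mathbb C^d$ and $Y=\mathbb C^d\otimes V_{j+2}$. All ranks refer to bond $j$, and $\|x\|_1$ is the sum of the singular values of $x$. A product operator $S\otimes T$ does not increase rank, and $\|(S\otimes T)x\|_1\le\|S\|\|T\|\|x\|_1$. Let $B$ be the operator of Lemma 2 for $W_j$.

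**Structure of the local operator.** The terms $h_i$ with $i<j$ compress to an operator on $X$, and those with $i>j$ compress to an operator on $Y$. Shift these two operators so that each has lowest eigenvalue zero, and call them $K_X$ and $K_Y$. The term $h_j$ preserves $W_j$. Hence
$$
B=K_X\otimes I+I\otimes K_Y+(h_j-cI)
$$
for a scalar $c$. Since $B$ has lowest eigenvalue zero and $0\preceq h_j\preceq I$, we have $c\in[0,1]$ and $\|h_j-cI\|\le1$.

Expanding in the matrix units of site $j$ writes $h_j-cI$ as a sum of $d^2$ product operators, each of norm at most one. It follows that
$$
\operatorname{rank}(Bx)\le(d^2+2)\operatorname{rank}(x),\qquad
\|e^{-tB}x\|_1\le e^{d^2t}\|x\|_1\quad(t\ge0). \tag{9}
$$
For the second bound, note that $e^{-sK_X}\otimes e^{-sK_Y}$ does not increase $\|\cdot\|_1$, while by its power series $e^{-s(h_j-cI)}$ increases it by a factor of at most $e^{d^2s}$. The Lie product formula then gives the bound.

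**A low-rank vector near $\theta$.** Put $\phi=\Pi_j\phi_j$. Since $\Pi_j$ is a product operator, $\phi$ has rank at most $D_*$. Write $\phi=a\theta+z$ with $z\perp\theta$. By (3) and (6),
$$
|a|=|\langle\theta,\phi_j\rangle|\ge\sqrt\alpha-\sqrt\eta\ge\tfrac12\sqrt\alpha . \tag{10}
$$
Since $\Pi_j$ is a contraction that fixes $\theta$,
$$
\|z\|=\operatorname{dist}(\phi,\mathbb C\theta)\le\operatorname{dist}(\phi_j,\mathbb C\theta)\le\sqrt{f(\theta)/\gamma}+\sqrt\eta . \tag{11}
$$

**Filtering.** Define $T\ge0$ by $e^{-2\alpha\gamma T}=1/\kappa$, and let
$$
y=\phi-e^{-TB}\phi=\int_0^Te^{-tB}B\phi\,dt .
$$
The vector $B\phi=Bz$ has norm at most $n\|z\|$ and rank at most $(d^2+2)D_*$. By (9),
$$
\|y\|_1\le\frac{e^{d^2T}}{d^2}\sqrt{(d^2+2)D_*}\;n\|z\| .
$$
Let $y'$ be the truncation of $y$ to rank $k=D-D_*\ge D/2$. Each discarded singular value is at most $\|y\|_1/k$, so $\|y-y'\|^2\le\|y\|_1^2/k$. Using $2(d^2+2)\le d^4$ and the assumption on $D$, we get
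$$
\|y-y'\|^2\le n^2\kappa^{d^2/(\alpha\gamma)}\frac{D_*}{D}\|z\|^2\le\frac{\|z\|^2}{\kappa}.
$$
By (4), we also have $\|e^{-TB}z\|^2\le\|z\|^2/\kappa$.

**Conclusion.** Since $B\theta=0$, we have $\phi-y=a\theta+e^{-TB}z$. Therefore
$$
\|a\theta-(\phi-y')\|\le\|y-y'\|+\|e^{-TB}z\|\le\frac{2\|z\|}{\sqrt\kappa}.
$$
The vector $(\phi-y')/a$ has rank at most $D$. With (10) and (11), this gives
$$
w_j\le\frac{4\|z\|^2}{\kappa|a|^2}\le\frac{32}{\alpha\kappa}\Big(\frac{f(\theta)}{\gamma}+\eta\Big).\qquad∎
$$

## Appendix B: Proximal-PL Inequality

Here we prove Theorem 3. Write $f=f(\psi)$ and $r=r(\psi)$, and assume $f>0$, since otherwise there is nothing to prove. Define
$$
a_j=\max\big\{|\langle u,r\rangle| : u\in W_j,\ \|u\|=1,\ u\text{ has rank at most }D_*\text{ at bond }j\big\}.
$$
We first show that the $a_j$ cannot all be small. We then show that discarding the smallest singular values of $\psi$ makes room for a step in a direction that attains $a_j$. The second part is the exchange argument of low-rank matrix optimization (Shalev-Shwartz et al., 2011; Jain et al., 2014).

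The lower bound on $f$, together with $\gamma\le n$ and $\|r\|^2\le nf$, gives
$$
\sqrt{n\eta}\le\tfrac12\sqrt{f/\gamma},\qquad \sqrt{n\eta}\,\|r\|\le\tfrac12\sqrt\alpha\,f. \tag{12}
$$

**The residual has large low-rank components.** Put
$$
e=\psi^*-\langle\psi,\psi^*\rangle\psi,\qquad
e_j=e+(\phi_j-\psi^*),\qquad
u_j=\Pi_jR_je_j,
$$
where the inner product is linear in its second argument. Since $r\perp\psi$ and $A\psi^*=0$, inequality (3) gives
$$
\|e\|^2\le f/\gamma,\qquad |\langle e,r\rangle|=f\,|\langle\psi^*,\psi\rangle|\ge\sqrt\alpha\,f .
$$

For $j<m$ we have $R_j\psi=0$, so $u_j=R_jQ_{j+2}\phi_j$. This is a product operator across bond $j$ applied to $\phi_j$, so it has rank at most $D_*$ there. At bond $m$, every vector has rank at most $d\le D_*$. Thus $|\langle u_j,r\rangle|\le a_j\|u_j\|$ for every $j$.

We have $\|u_j\|\le\|R_je\|+\sqrt\eta$. The $R_j$ are mutually orthogonal, so by (12),
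$$
\Big(\sum_j\|u_j\|^2\Big)^{1/2}\le\|e\|+\sqrt{n\eta}\le\tfrac32\sqrt{f/\gamma}.
$$
Lemma 1 with all $\psi_j=\psi$ gives $r=\sum_jR_j\Pi_jr$. Hence
$$
\sqrt\alpha\,f\le\sum_j|\langle u_j,r\rangle|+\sqrt\eta\sum_j\|R_jr\|
\le\tfrac32\sqrt{f/\gamma}\Big(\sum_ja_j^2\Big)^{1/2}+\sqrt{n\eta}\,\|r\| .
$$
Using (12) again, we conclude that
$$
\sum_ja_j^2\ge\frac{\alpha\gamma f}{9}. \tag{13}
$$

**The smallest singular values are cheap to discard.** Fix $j$. Let $t\in W_j$ be the part of the singular value decomposition of $\psi$ at bond $j$ with indices $D-D_*+1,\dots,D$, where missing terms count as zero.

By (3), (6) and (12), the vector $\psi$ is within $\frac32\sqrt{f/\gamma}$ of $\langle\psi^*,\psi\rangle\phi_j$. So its squared singular values with indices $D_*+1,\dots,D$ sum to at most $9f/(4\gamma)$. The vector $t$ carries the $D_*$ smallest of them. Since $D-D_*\ge243n^3D_*/(\alpha\gamma^2)$,
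$$
\|t\|^2\le\frac{D_*}{D-D_*}\cdot\frac{9f}{4\gamma}\le\frac{\alpha\gamma f}{108n^3}. \tag{14}
$$

For every $s\in\mathbb C$ we have $\psi+st\in\mathcal M_j$. Optimizing over $s$ in (8) gives
$$
|\langle r,t\rangle|\le\sqrt{\mathcal D_j}\,\|t\| .
$$
Next, let $u$ attain $a_j$, with its phase chosen so that $\langle r,u\rangle=-a_j$. The vector $\psi-t$ has rank at most $D-D_*$, so $\psi-t+su\in\mathcal M_j$. For $s\ge0$, definition (8) gives
$$
-\frac{\mathcal D_j}{n}\le2\sqrt{\mathcal D_j}\,\|t\|-2sa_j+2ns^2+2n\|t\|^2 .
$$
Taking $s=a_j/(2n)$, we obtain
$$
a_j^2\le2\mathcal D_j+4n\sqrt{\mathcal D_j}\,\|t\|+4n^2\|t\|^2\le4\mathcal D_j+6n^2\|t\|^2 .
$$
Summing over $j$ and using (13) and (14) gives
$$
\frac{\alpha\gamma f}{9}\le4\sum_j\mathcal D_j+\frac{\alpha\gamma f}{18},
$$
which is the stated inequality. ∎
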